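# SHORT PROOFS OF THE LNLQ ERROR BOUNDS AND OF THE SYMMLQ–CRAIG IDENTITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two main results of Estrin, Orban, and Saunders (2019c) on the least-norm solver LNLQ, assuming exact arithmetic and a zero initial guess. The first bounds the errors of LNLQ and CRAIG on a consistent system, given a positive underestimate of the smallest nonzero singular value. We obtain the key inequalities from the first two coefficients of one explicit polynomial, with no quadrature theory. The second concerns quasi-definite systems with right-hand side $(0,b)$, preconditioned by their definite diagonal blocks: SYMMLQ produces each CRAIG iterate twice. We obtain it by squaring the matrix, with no tridiagonalization or reflections. Neither proof needs a rank assumption.

**Key words.** Least-norm problem, error bounds, quasi-definite system, LNLQ, SYMMLQ, CRAIG.

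**AMS subject classifications.** 65F10, 65F20, 65F50

## 1. Introduction

Given $A\in\mathbb R^{m\times n}$ and a nonzero $b\in\operatorname{Range}(A)$, let $x_\star$ and $y_\star$ be the minimum-norm solutions of

$$Ax=b\qquad\text{and}\qquad AA^Ty=b,\tag{1}$$

so that $x_\star=A^Ty_\star$. Applying CG (Hestenes and Stiefel, 1952) to the second system gives CRAIG (Craig, 1955). Applying SYMMLQ (Paige and Saunders, 1975) gives the method LNLQ of Estrin, Orban, and Saunders (2019c), hereafter EOS.

We reprove the two main results of EOS. The first is a set of computable upper bounds on the errors in $x$ and $y$, valid when a positive underestimate of the smallest nonzero singular value of $A$ is known. These are their Corollaries 2–3 and inequalities (39)–(42) and (44), and our Theorem 1. The second, Theorem 2 both there and here, identifies the iterates of SYMMLQ, CG and CRAIG on

$$\begin{bmatrix}M&A^T\\A&-N\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}0\\b\end{bmatrix},\tag{2}$$

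where $M$ and $N$ are symmetric positive definite and the preconditioner is $\operatorname{blkdiag}(M,N)$.

**Motivation.** Both original proofs rely on outside results. The error bounds rest on a Gauss-Radau inequality (EOS, Theorem 1), which comes from Golub and Meurant (1994) by way of Estrin, Orban, and Saunders (2019b). Arioli (2013) had obtained the bound on the CRAIG error in $x$ from the same quadrature rule. We replace the rule and its remainder formula by a sign check on one polynomial. That polynomial is, up to scale, the node polynomial in the classical error analysis of quadrature, which goes back to Markov (1885). Our observation is that its constant and linear terms suffice. For completeness we also prove the general Gauss-Radau inequality, with a necessary correction to its hypothesis. There we use Markov's argument and claim no new idea.

For (2), EOS follow the reflections of an LQ factorization by induction and then invoke Saunders (1995, Result 11) to pass from CG to CRAIG. We check that one vector satisfies the conditions defining all the iterates, which proves the result of Saunders at the same time. The idea of separating even and odd powers and checking such conditions appears in Eisenstat (2015), for Galerkin and minimum-residual methods on skew-symmetric systems. Du, Fan, Sun, Wang, and Zhang (2023) extend it to shifted skew-symmetric systems, for which they also relate an analogue of SYMMLQ to CRAIG. Du and Fan (2026) use the square of a quasi-definite matrix, and the sign change that ends our proof, to analyze the convergence of TriCG and TriMR.

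Sections 2 and 3 define the methods and collect their elementary properties. Section 4 proves the error bounds, section 5 treats (2), and section 6 compares the proofs with the original ones. Section 5 depends only on subsection 2.2.

**Notation and assumptions.** Arithmetic is exact, all methods start from zero, and norms are Euclidean. We write $(x,y)$ for a stacked column vector and $\mathcal K_j(B,g):=\operatorname{span}\{g,Bg,\dots,B^{j-1}g\}$, with $\mathcal K_0:=\{0\}$. The nonzero singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_r$, with left singular vectors $q_i$. We set $S:=AA^T$ and

$$b^Tf(S)b:=\sum_{i=1}^r f(\sigma_i^2)(q_i^Tb)^2.\tag{3}$$

This equals $\|x_\star\|^2$ for $f(\xi)=\xi^{-1}$ and $\|y_\star\|^2$ for $f(\xi)=\xi^{-2}$.

## 2. Background

### 2.1. The Golub-Kahan process

Starting from $\beta_1u_1=b$ and $v_0=0$, the process of Golub and Kahan (1965) generates two orthonormal sequences by

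$$\alpha_kv_k=A^Tu_k-\beta_kv_{k-1},\qquad \beta_{k+1}u_{k+1}=Av_k-\alpha_ku_k.$$

For $b\in\operatorname{Range}(A)$ it ends at some step $\ell$ with $\beta_{\ell+1}=0$, and $\alpha_k,\beta_k>0$ for $k\le\ell$ (Paige, 1974). Until section 5 we take $1\le k\le\ell$.

Let $U_k$ and $V_k$ hold the first $k$ vectors of each sequence. Let $L_k$ be lower bidiagonal with diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_2,\dots,\beta_k$, and let $T_k:=L_kL_k^T$. The recurrences give

$$A^TU_k=V_kL_k^T,\qquad SU_k=U_kT_k+\alpha_k\beta_{k+1}u_{k+1}e_k^T.\tag{4}$$

Hence $\operatorname{Range}(U_k)=\mathcal K_k(S,b)\subseteq\operatorname{Range}(A)$, and the eigenvalues of the tridiagonal matrix $T_k=U_k^TSU_k$ lie in $[\sigma_r^2,\sigma_1^2]$.

### 2.2. CG and SYMMLQ

Let $B$ be symmetric, $Bw_\star=g$, and $\mathcal K_j:=\mathcal K_j(B,g)$. The CG iterate $w_j^{CG}$ is the solution, when there is exactly one, of

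$$w\in\mathcal K_j,\qquad g-Bw\perp\mathcal K_j.\tag{5}$$

The SYMMLQ iterate $w_j^{LQ}$ solves

$$\text{minimize }\|w\|\quad\text{subject to}\quad w\in\mathcal K_{j+1},\quad g-Bw\perp\mathcal K_j.\tag{6}$$

This is subproblem (16) of EOS written without coordinates. Our index counts the steps taken, so that $w_0^{LQ}=0$. The following error minimization property is well known.

**Proposition 1.** *The iterate $w_j^{LQ}$ is the orthogonal projection of $w_\star$ onto $B\mathcal K_j$. Equivalently, it is the unique solution of*

$$w\in B\mathcal K_j,\qquad g-Bw\perp\mathcal K_j.\tag{7}$$

*Proof.* By symmetry of $B$, the residual condition says that $w_\star-w\perp B\mathcal K_j$, that is, $w$ and $w_\star$ have the same projection onto $B\mathcal K_j$. The shortest such $w$ is that projection, which lies in $\mathcal K_{j+1}$. ∎

### 2.3. CRAIG

The iterate $y_k^C$ is the $k$th CG iterate for $Sy=b$, and $x_k^C:=A^Ty_k^C$. Define $t_k=(\tau_1,\dots,\tau_k)$ by $L_kt_k=\beta_1e_1$. From (4) and (5),

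$$y_k^C=U_kL_k^{-T}t_k,\qquad x_k^C=V_kt_k,\qquad y_\ell^C=y_\star,\qquad x_\ell^C=x_\star.\tag{8}$$

For a delay $0\le d\le\ell-k$, the sliding-window correction (Estrin, Orban, and Saunders, 2019a) is

$$\theta_k^{(d)}:=(y_{k+d}^C-y_k^C)^Ty_k^C.$$

The next fact goes back to Hestenes and Stiefel (1952). We need it only for the CRAIG error in $y$.

**Proposition 2.** *We have $0\le\theta_k^{(d)}\le(y_\star-y_k^C)^Ty_k^C$.*

*Proof.* Let $s_j$ be the $j$th column of $U_\ell L_\ell^{-T}$ and $s_0:=0$, so that $y_k^C=\sum_{j\le k}\tau_js_j$. We have $\alpha_js_j=u_j-\beta_js_{j-1}$ and, for $j\ge2$, $\alpha_j\tau_j=-\beta_j\tau_{j-1}$. Thus

$$\tau_js_j=\alpha_j^{-1}\tau_ju_j+(\beta_j/\alpha_j)^2\,\tau_{j-1}s_{j-1},$$

with the last term absent for $j=1$. Each step $\tau_js_j$ is therefore a nonnegative combination of the mutually orthogonal vectors $\tau_iu_i$, and any two steps have a nonnegative inner product. So $\theta_k^{(d)}$ is nondecreasing in $d$, and the two bounds are its values at $d=0$ and $d=\ell-k$. ∎

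## 3. LNLQ

In the numbering of EOS, $y_k^L$ is the SYMMLQ iterate $w_{k-1}^{LQ}$ for $Sy=b$, and $x_k^L:=A^Ty_k^L$. By Proposition 1, $y_k^L$ is the point of $\operatorname{Range}(SU_{k-1})$ closest to $y_\star$.

The bounds are expressed in the scalars that LNLQ computes. Factor $L_k^T=\overline M_kQ_k$, where $Q_k$ is orthogonal and $\overline M_k$ is lower bidiagonal with last row $(0,\dots,0,\eta_k,\bar\varepsilon_k)$. Define $z_{k-1}=(\zeta_1,\dots,\zeta_{k-1})$ and $\bar\zeta_k$ by $\overline M_k(z_{k-1},\bar\zeta_k)=t_k$. Then

$$y_k^C=U_kQ_k^T(z_{k-1},\bar\zeta_k),\qquad y_k^L=U_kQ_k^T(z_{k-1},0).\tag{9}$$

The first identity restates (8). For the second, note that $T_k=Q_k^T(L_k\overline M_k)^T$ is a QR factorization. By (4), the first $k-1$ columns of $U_kQ_k^T$ therefore span $\operatorname{Range}(SU_{k-1})$. By (5), $y_\star-y_k^C$ is orthogonal to this space, so $y_k^L$ is also the projection of $y_k^C$ onto it.

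Multiplying (9) by $A^T$ gives, with $\eta_1\zeta_0:=0$,

$$x_k^C-x_k^L=\bar\varepsilon_k\bar\zeta_kv_k=(\tau_k-\eta_k\zeta_{k-1})v_k.\tag{10}$$

## 4. Error upper bounds

### 4.1. Bounds on the errors in $x$ and $y$

Fix $\sigma_{\rm est}\in(0,\sigma_r)$. Form $\widetilde L_k$ from $L_k$ by replacing $\alpha_k$ with a number $\omega_k>0$ for which $\sigma_{\min}(\widetilde L_k)=\sigma_{\rm est}$. Such a number exists by continuity, since $\sigma_{\min}(\widetilde L_k)$ is zero at $\omega_k=0$ and at least $\sigma_r$ at $\omega_k=\alpha_k$. The matrix $\widetilde T_k:=\widetilde L_k\widetilde L_k^T$ agrees with $T_k$ outside its last diagonal entry.

Multiplying the last row of $\overline M_k$ by $\omega_k/\alpha_k$ gives $\widetilde M_k$ with $\widetilde L_k^T=\widetilde M_kQ_k$. By forward substitution, the solutions of $\widetilde L_k\widetilde t_k=\beta_1e_1$ and $\widetilde M_k\widetilde z_k=\widetilde t_k$ have the form $\widetilde t_k=(t_{k-1},\widetilde\tau_k)$ and $\widetilde z_k=(z_{k-1},\widetilde\zeta_k)$. Their norms are

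$$\|\widetilde t_k\|^2=\beta_1^2e_1^T\widetilde T_k^{-1}e_1,\qquad \|\widetilde z_k\|^2=\beta_1^2e_1^T\widetilde T_k^{-2}e_1.\tag{11}$$

**Theorem 1** (EOS, section 5). *Let $0\ne b\in\operatorname{Range}(A)$, $0<\sigma_{\rm est}<\sigma_r$ and $1\le k\le\ell$. Then*

$$\|x_\star\|\le\|\widetilde t_k\|,\qquad\|y_\star\|\le\|\widetilde z_k\|,\tag{12}$$

*and, for $0\le d\le\ell-k$,*

$$\begin{aligned}
\|x_\star-x_k^C\|^2&\le\widetilde\tau_k^2-\tau_k^2,\\
\|x_\star-x_k^L\|^2&\le\widetilde\tau_k^2-\tau_k^2+(\tau_k-\eta_k\zeta_{k-1})^2,\\
\|y_\star-y_k^L\|^2&\le\widetilde\zeta_k^2,\\
\|y_\star-y_k^C\|^2&\le\widetilde\zeta_k^2-\bar\zeta_k^2-2\theta_k^{(d)}\le\widetilde\zeta_k^2-\bar\zeta_k^2.
\end{aligned}\tag{13}$$

*Proof.* Consider the linear functional

$$E(f):=\beta_1^2e_1^Tf(\widetilde T_k)e_1-b^Tf(S)b.$$

By (4), $SU_k$ and $U_k\widetilde T_k$ differ only in their last column. Since $\widetilde T_k$ is tridiagonal, the last entry of $\widetilde T_k^je_1$ is zero for $j\le k-2$. Hence $S^jb=\beta_1U_k\widetilde T_k^je_1$ for $j=0,\dots,k-1$ in turn. Taking inner products of these identities in pairs shows that

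$$E(h)=0\quad\text{for every polynomial $h$ of degree at most }2k-2.\tag{14}$$

Let $\sigma_{\rm est}^2=\mu_1\le\dots\le\mu_k$ be the eigenvalues of $\widetilde T_k$, and set

$$p(\xi):=\Big(1-\frac{\xi}{\mu_1}\Big)\prod_{i=2}^k\Big(1-\frac{\xi}{\mu_i}\Big)^2=1-\gamma\xi+\cdots.\tag{15}$$

This polynomial has degree $2k-1$, and $\gamma>0$ because its roots are positive. It vanishes at every $\mu_i$ and is nonpositive at every $\sigma_i^2$, so $E(p/\xi)\ge0$ and $E(p/\xi^2)\ge0$. By (14), we may discard the polynomial parts of $p/\xi$ and $p/\xi^2$. What remains is

$$E(\xi^{-1})\ge0,\qquad E(\xi^{-2})\ge\gamma E(\xi^{-1}).\tag{16}$$

With (3) and (11), this proves (12).

Finally, $x_\star-x_k^C\perp\operatorname{Range}(V_k)$ by (8), and $y_\star-y_k^L\perp y_k^L$ by Proposition 1. Using (9) and (10), we obtain

$$\begin{aligned}
\|x_\star-x_k^C\|^2&=\|x_\star\|^2-\|t_k\|^2,\\
\|x_\star-x_k^L\|^2&=\|x_\star\|^2-\|t_k\|^2+(\tau_k-\eta_k\zeta_{k-1})^2,\\
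\|y_\star-y_k^L\|^2&=\|y_\star\|^2-\|z_{k-1}\|^2,\\
\|y_\star-y_k^C\|^2&=\|y_\star\|^2-\|z_{k-1}\|^2-\bar\zeta_k^2-2(y_\star-y_k^C)^Ty_k^C.
\end{aligned}$$

Now (12) and Proposition 2 give (13). ∎

### 4.2. Other functions

EOS deduce (12) from an inequality for a general function $f$. We do not need it, but (14) and Markov's interpolation argument give it quickly.

**Proposition 3.** *Under the assumptions of Theorem 1, let $f$ be continuous on $[\sigma_{\rm est}^2,\sigma_1^2]$ and $2k-1$ times differentiable in the interior, with $f^{(2k-1)}\le0$ there. Then $b^Tf(S)b\le\beta_1^2e_1^Tf(\widetilde T_k)e_1$.*

*Proof.* We have $\widetilde T_k=T_k-\delta e_ke_k^T$, where $\delta>0$ because $\mu_1<\sigma_r^2$. The subdiagonal of $\widetilde T_k$ has no zeros, so no eigenvector has last entry zero. Hence the $\mu_i$ are distinct and smaller than $\sigma_1^2$.

Let $h$ be the polynomial of degree at most $2k-2$ with $h=f$ at $\mu_1,\dots,\mu_k$ and $h'=f'$ at $\mu_2,\dots,\mu_k$. Given $\xi\in(\mu_1,\sigma_1^2]$ different from all $\mu_i$, choose $\rho$ so that $f-h-\rho p$ vanishes at $\xi$. This function has at least $2k$ zeros counted with multiplicity, so Rolle's theorem gives an interior point where $f^{(2k-1)}=\rho\,p^{(2k-1)}$. As $p^{(2k-1)}$ is a negative constant, $\rho\ge0$, and so $f(\xi)-h(\xi)=\rho p(\xi)\le0$.

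Thus $f-h$ vanishes at every $\mu_i$ and is nonpositive at every $\sigma_i^2$. By (14), $E(f)=E(f-h)\ge0$. ∎

Theorem 1 of EOS requires all odd derivatives to be negative, but only on $(\sigma_r^2,\sigma_1^2)$. The hypothesis has to extend to $\sigma_{\rm est}^2$, as ours does: for $k=1$ the bound is $\beta_1^2f(\sigma_{\rm est}^2)$, which would otherwise be arbitrary. The correction does not affect $\xi^{-1}$ or $\xi^{-2}$.

## 5. Symmetric quasi-definite systems

In this section $A$ and $b$ are arbitrary. For (2), the CRAIG iterate $y_k^C$ is the $k$th CG iterate for

$$(AM^{-1}A^T+N)y=b$$

with preconditioner $N$, and $x_k^C:=M^{-1}A^Ty_k^C$. With this sign convention, which is that of EOS, $(x_k^C,-y_k^C)$ approximates the solution of (2).

**Theorem 2** (EOS, Theorem 2). *Let $M$ and $N$ be symmetric positive definite. Let $w_j^{LQ}$ and $w_j^{CG}$ be the iterates after $j$ steps of SYMMLQ and CG on (2) with preconditioner $\operatorname{blkdiag}(M,N)$. For every $k\ge1$, $w_{2k}^{CG}$ is well defined and*

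$$w_{2k-1}^{LQ}=w_{2k}^{LQ}=w_{2k}^{CG}=(x_k^C,-y_k^C).$$

*Proof.* Preconditioning means running each method in the variables $(M^{1/2}x,N^{1/2}y)$ with data $N^{-1/2}AM^{-1/2}$ and $N^{-1/2}b$. We may therefore take $M=I$ and $N=I$. Write (2) as $Bw=g$, and let $G:=AA^T+I$ and $\mathcal Y:=\mathcal K_k(G,b)$. For any $u$,

$$B(0,u)=(A^Tu,-u),\qquad B^2(0,u)=(0,Gu).$$

Thus $g,B^2g,\dots,B^{2k-2}g$ span $\{0\}\times\mathcal Y$, and adding their images under $B$ gives

$$\mathcal K_{2k}=(A^T\mathcal Y)\times\mathcal Y.\tag{17}$$

By definition, $y_k^C\in\mathcal Y$ and $b-Gy_k^C\perp\mathcal Y$. Hence the vector $w:=(x_k^C,-y_k^C)=B(0,y_k^C)$ satisfies

$$w\in B\mathcal K_{2k-1},\qquad g-Bw=(0,\,b-Gy_k^C)\perp\mathcal K_{2k}.$$

Since $\mathcal K_{2k}$ contains both $\mathcal K_{2k-1}$ and $B\mathcal K_{2k-1}$, it follows that $w$ solves (7) for $j=2k-1$ and $j=2k$, and (5) for $j=2k$.

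It remains to see that (5) has no other solution. If $(x,y)$ is the difference of two solutions, then $B(x,y)\perp\mathcal K_{2k}$, and $(x,-y)\in\mathcal K_{2k}$ by (17). Therefore $0=(x,-y)^TB(x,y)=\|x\|^2+\|y\|^2$. ∎

The odd spaces $\mathcal K_{2k-1}=(A^T\mathcal K_{k-1}(G,b))\times\mathcal Y$ are also products, so the last argument shows that CG is well defined at odd steps too.

The indices in Theorem 2 are those stated by EOS, and they require the count $w_0^{LQ}=0$. The proof in EOS labels the zero vector as iterate 1. With that count, the two equal SYMMLQ iterates have indices $2k$ and $2k+1$.

## 6. Discussion

Table 1 compares the ingredients of the proofs. Theorem 1 is proved without integrals, orthogonal polynomials, interpolation or derivatives, and its argument gives slightly more than (12). Indeed, (16) reads

$$\|\widetilde z_k\|^2-\|y_\star\|^2\ \ge\ \gamma\big(\|\widetilde t_k\|^2-\|x_\star\|^2\big)\ \ge\ 0,\qquad \gamma\ge\sigma_{\rm est}^{-2}.$$

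Any slack in the bound on $\|x_\star-x_k^C\|^2$ thus reappears, multiplied by at least $\sigma_{\rm est}^{-2}$, in the bound on $\|y_\star-y_k^L\|^2$.

The proof of Theorem 2 shows why SYMMLQ stalls. After $2k-1$ steps its residual has a zero first block, and so it already satisfies the orthogonality condition of step $2k$.

Like the original proofs, ours say nothing about rounding errors.

**Table 1.** *Ingredients of the proofs.*

| Result | EOS | This paper |
|---|---|---|
| Bounds on $\lVert x_\star\rVert$ and $\lVert y_\star\rVert$ | Stieltjes integral, Gauss-Radau rule and sign of its remainder (cited) | Identity (14) and two coefficients of (15) |
| CRAIG error in $y$ | Estrin et al. (2019a) (cited) | Proposition 2 |
| SYMMLQ and CG on (2) | Generalized Golub-Kahan process, Lanczos matrix, induction on reflections | Identity (17) |
| CG and CRAIG on (2) | Saunders (1995) (cited) | The same identity |
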